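# An Adversarial Loss That Recovers Generic Cryo-EM Volumes from Any Pose Distribution with Enough Views

Claude

*Autonomous unpublished manuscript*

**CryoGAN reconstructs a volume by matching simulated images to real ones. Its guarantee requires the simulator to use the true distribution of orientations, which is unknown. We construct an adversarial loss that removes this requirement. The simulator draws uniform orientations, and the true ones are never estimated. We assume a known, moment-invertible model for shifts, contrast transfer and noise. In two bandlimited shell models, with bandlimit L and order L shells, we prove that a generic volume is the unique minimizer, up to rotation and reflection, for every pose distribution with at least L+1 viewing axes. This many axes are necessary even when the poses are known. The error from N images decays as N^(−1/2), even for deterministic poses. When the bandlimits of the shells increase gradually, the sample complexity at noise level σ has the optimal order σ⁶, and a polynomial-time algorithm attains it. Without a bandlimit, twelve moments determine a generic compactly supported volume exactly when there are infinitely many viewing axes.**

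Single-particle cryo-electron microscopy (cryo-EM) recovers a molecule from noisy projections taken in unknown orientations, which we call poses. Many specimens prefer some poses to others, and the preference depends on the molecule. The pose distribution is therefore unknown, and it need not be uniform, smooth or generic.

Gupta, McCann, Donati and Unser introduced CryoGAN [1], a generative adversarial network (GAN) whose generator is a simulator of the microscope. Their theory assumes that simulated and real poses have the same distribution. They suggested that a suitable loss could tolerate some mismatch, and left this open. The difficulty comes from combining projection with noise. Xu, Zhang and Singer [2] showed that maximum likelihood with a wrongly assumed uniform distribution is exact without projection, but generally biased with it.

Recovery theorems based on moments also restrict the poses. They assume a uniform distribution [3–6], a generic one [7], or a second dataset with uniform poses [8].

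We answer the question of [1] in bandlimited shell models, with no bound on the size of the mismatch. The hypotheses on the volume are explicit and do not involve the poses. A volume that satisfies them is recovered from all pose distributions with enough axes, including those supported on a curve or on a finite set.

## RESULTS

### An Unbalanced Adversarial Loss

A standard GAN asks whether two image distributions are equal. Our loss asks whether the real distribution is dominated by a fixed multiple of the simulated one. Its discriminators are polynomials, corrected for the microscope and the noise. The one applied to simulated images is a sum of squares that majorizes the one applied to real images.

When tested on such squares, every pose distribution is dominated by a fixed multiple of the uniform one. The true volume therefore has zero loss for any poses. The main work is to prove that every other volume is penalized in proportion to its error.

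### Recovery for Every Pose Distribution with Enough Axes

We describe a volume by its *channels*, the real and imaginary parts of its Fourier transform on concentric shells. Let $R_\ell$ be the number of channels with bandlimit $\ell$, and let $L$ be the largest bandlimit. For generic volumes, Theorem 1 and Proposition 7 give the following.

| Shell model | Sufficient number of axes | Mean-squared error |
|---|---|---|
| $R_\ell\ge3$ for $1\le\ell\le L$, and $R_2\ge5$ | $L+1$ (also necessary) | $O(\sigma^6/N)$ (optimal) |
| $R_L,R_{L-1}\ge2L+1$ | $L+1$ (also necessary) | $O(\sigma^8/N)$ |
| $R_L,R_{L-1}\ge4\sqrt L+2$ | $2L+1$ | $O(\sigma^{16}/N)$ |

In the first two models, the loss identifies the volume if and only if known poses would. In these models the error constant depends on the poses only through a lower bound on the smallest eigenvalue of known-pose tomography. In the first model, a coarse-to-fine sequence of linear systems attains the same rate without an initial volume (Theorem 2).

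### Volumes Without a Bandlimit

For a generic compactly supported volume, the correlation functions of the clean projections up to order twelve determine the volume whenever there are infinitely many axes (Theorem 8). With finitely many axes, recovery is impossible even from known poses.

## DISCUSSION

In the first two models, preferred orientation obstructs recovery only by leaving Fourier space undersampled. The bias caused by a wrong pose model can be removed entirely by the choice of loss. The reason is that all projections of a volume satisfy polynomial equations of low degree. These equations hold at each pose, can be tested through noise, and determine the volume.

### Roadmap for Future Work

Our constants are not explicit in $L$, and we report no experiments. The loss is not convex in the volume, and we give an efficient algorithm only for the first model. We do not claim that the exponents 8 and 16, or the order twelve, are optimal. Finally, the joint law of shifts, contrast transfer functions (CTFs) and noise is assumed known and independent of the pose.

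## ONLINE METHODS

### Image Formation Model

Let $\mathcal P_\ell$ be the space of real polynomials of degree at most $\ell$, restricted to the sphere $S^2$. Let $\mathcal V_\ell$ be the subspace given by homogeneous forms of degree $\ell$. It consists of the spherical harmonics of degrees $\ell,\ell-2,\dots$

The Fourier transform of a real density has an even real part and an odd imaginary part. We thus define a volume as a list of channels
$$x=(x_1,\dots,x_R),\qquad x_r\in\mathcal V_{\ell_r},\qquad L=\max_r\ell_r\ge2 .$$
The *degrees* $\ell_r$ are fixed by the model, and $R_\ell$ counts the channels of degree $\ell$. For example, $S$ shells of bandlimit $L$ give $R_L=R_{L-1}=S$. With the $L^2$ norm, set
$$[x]=\{x\circ O:O\in O(3)\},\qquad \operatorname{dist}(x,x')=\min_{O\in O(3)}\|x\circ O-x'\|.$$

We encode the pose $g\in SO(3)$ by $z=g(e_1-ie_2)/\sqrt2$. This identifies $SO(3)$ with
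$$\mathcal N=\{z\in\mathbb C^3: z\cdot z=0,\ \|z\|=1\},$$
where the dot product is bilinear. The Haar probability measure $dz$ on $\mathcal N$ is invariant under $O(3)$. By the Fourier-slice theorem, the clean image is
$$(P_zx)(\theta)=x(\omega_\theta(z)),\qquad \omega_\theta(z)=\frac{ze^{i\theta}+\bar ze^{-i\theta}}{\sqrt2}. \tag{1}$$
It lies in the Euclidean space $\mathcal U$ of lists of real trigonometric polynomials whose $r$th entry has frequencies $\ell_r,\ell_r-2,\dots,-\ell_r$. We write $\mathcal M_x=\{P_zx:z\in\mathcal N\}$. This set depends only on $[x]$.

The *axis* of $z$ is the line normal to the great circle $\theta\mapsto\omega_\theta(z)$. The axes of a distribution are those of the points in its support.

The data are independent images
$$y_i=Z_iP_{z_i}x^*+\sigma\nu_i,\qquad i=1,\dots,N,\qquad\sigma\ge1. \tag{2}$$
Each $z_i$ has an arbitrary law, which may be a point mass, and $p$ denotes the average of these laws. The random linear map $Z_i$ applies the sampling, the shift and the CTF. For an integer $s$ specified below, we make one assumption on the microscope.

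**(M)** The pairs $(Z_i,\nu_i)$ are independent of the poses and have a common known law, with finite moments of order $4s$. The level $\sigma$ is known. The map $\mathbb E[Z^{\otimes k}]$ is injective for $k\le2s$.

For example, suppose that $Z$ samples $\mathcal U$ injectively on a centrally symmetric polar grid and multiplies by $c(\xi)e^{-i\xi\cdot t}$, with random CTF $c$ and shift $t$. Injectivity then holds if $\mathbb E\prod_{j\le k}c(\xi_j)e^{-i\xi_j\cdot t}\neq0$ for all grid points $\xi_1,\dots,\xi_k$. The noise need not be white or Gaussian.

### Mathematical Framework

Expanding (2) at a clean image $u$ gives
$$\mathbb E[y^{\otimes k}\mid u]=\sum_{j\le k}\sigma^{k-j}K_{kj}u^{\otimes j},$$
with known maps $K_{kj}$ and $K_{kk}=\mathbb E[Z^{\otimes k}]$. Using the pseudoinverse, define $Y_0=1$ and
$$Y_k(y)=K_{kk}^+\Big(y^{\otimes k}-\sum_{j<k}\sigma^{k-j}K_{kj}Y_j(y)\Big).$$
By induction, for $k\le2s$ and $u$ in a bounded set,
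$$\mathbb E[Y_k\mid u]=u^{\otimes k},\qquad \mathbb E[\|Y_k\|^2\mid u]\le C\sigma^{2k}. \tag{3}$$

Let $\mathcal Q_k$ be the space of real polynomials of degree at most $k$ on $\mathcal U$. Let $\Sigma$ be the cone of sums of squares of elements of $\mathcal Q_s$. For $F(u)=\sum_k\langle F_k,u^{\otimes k}\rangle$ in $\mathcal Q_{2s}$, with symmetric tensors $F_k$, put
$$F^\sharp(y)=\sum_k\langle F_k,Y_k(y)\rangle,\qquad \|F\|_\sigma=\sum_k\sigma^k\|F_k\|.$$

The simulator applies (2) to a candidate volume $x$, with **uniform** poses. Let $p_x$ be the law of its output, and let $\kappa=2(sL+1)^3$. Our loss is
$$\widehat{\mathcal L}(x)=\sup_{\substack{\|F\|_\sigma\le1\\ G\in\Sigma,\ G-F\in\Sigma}}\Big\{\frac1N\sum_{i=1}^NF^\sharp(y_i)-\kappa\,\mathbb E_{y\sim p_x}G^\sharp(y)\Big\}. \tag{4}$$
The supremum is a semidefinite program. By (3), the population version is
$$\mathcal L(x)=\sup_{F,G}\Big\{\int F(P_zx^*)\,dp(z)-\kappa\int G(P_zx)\,dz\Big\}, \tag{5}$$
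under the same constraints.

### Two Classes of Volumes

A volume is **tiered** if it satisfies the following conditions. The empty product is $1$.

- **(T1)** Its first three channels of degree 1 are linearly independent. Its channels of degree at most 2, together with $1$, span $\mathcal P_2$.
- **(T2)** For $3\le\ell\le L$, consider products of channels of degree less than $\ell$. Those with at most two factors and total degree at most $\ell$ span $\mathcal P_\ell$. Those with at most three factors and total degree at most $2\ell$ span $\mathcal P_{2\ell}$.

The second class needs no channels of low degree. For an image $u$, let $u^{(m)}\in\mathbb C^R$ be its $m$th Fourier coefficient. Write $x^{(m)}(z)=(P_zx)^{(m)}$. By (1), the $r$th entry of $x^{(m)}(z)$ is zero or a form in $(z,\bar z)$ of bidegree
$$\Big(\frac{\ell_r+m}2,\frac{\ell_r-m}2\Big). \tag{6}$$
We call $u_r^{(\ell_r)}$ a *leading coefficient* of degree $\ell_r$. At $u=P_zx$ it equals $2^{-\ell_r/2}x_r(z)$.

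Fix $d\ge1$. Let $\mu_k(u)$ list the products of at most $d$ leading coefficients with total degree $k$. Let $W_k$ be the space of traceless symmetric tensors in $(\mathbb C^3)^{\otimes k}$. Then
$$\mu_k(P_zx)=A_k(x)\,z^{\otimes k}$$
for a linear map $A_k(x)$ on $W_k$. This map is polynomial in $x$. It is *real*, meaning that it commutes with complex conjugation. For $n\ge L$, a volume is **$(d,n)$-regular** if:

- **(R1)** $A_{n-1}(x)$ and $A_n(x)$ are injective;
- **(R2)** $x^{(m)}(z)\ne0$ for all $z\in\mathcal N$ and $0\le m<L$.

We attach three parameters to each class:
$$(n,s,\tau)=(L,3,3)\ \text{ if tiered},\qquad (n,s,\tau)=(n,2d,4d)\ \text{ if }(d,n)\text{-regular}.$$
The spread of the poses is measured by
$$\langle a,b\rangle_p=\int\!\!\int_0^{2\pi}(ab)(\omega_\theta(z))\,\frac{d\theta}{2\pi}\,dp(z),\qquad \eta(p)=\min_{a\in\mathcal P_n,\ \|a\|=1}\langle a,a\rangle_p .$$
For $n=L$, this is the smallest eigenvalue of the known-pose normal operator on a shell of bandlimit $L$.

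### The Coarse-to-Fine Algorithm

The image moments of order at most three give $\langle K(x^*),1\rangle_p$ for every polynomial $K$ of degree at most three in the channels. The following procedure uses only these numbers.

**Algorithm 1 (tiered volumes).**

1. Let $b$ be the vector of the first three channels of degree 1. Let $c$ range over $1$ and the channels of degree at most 2. Solve $\langle b^TBb-1,c\rangle_p=0$ for a symmetric matrix $B$.
2. For each channel with $\ell_r\le2$, solve $\langle a(B^{1/2}b)-x_r^*,c\rangle_p=0$ for a form $a$ of degree $\ell_r$. Output $a$ as channel $r$.
3. For $\ell=3,\dots,L$, take a basis $(f_j)$ of $\mathcal V_\ell$. By (T2), write each $f_j$ as a quadratic, and each $f_jf_k$ as a cubic, in the channels already found. This gives $\langle f_j,f_k\rangle_p$ and $\langle x^*_r,f_j\rangle_p$. For each channel of degree $\ell$, output the solution $a\in\mathcal V_\ell$ of $\langle a,f_j\rangle_p=\langle x^*_r,f_j\rangle_p$.

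With finite data, estimate the moments by averaging $Y_k(y_i)$, and solve all systems by pseudoinverses.

### Related Works

**Distribution matching.** The guarantee of [1] builds on [9] and uses the same pose distribution on both sides. We do not rely on either result. To address mismatch, [2] estimates the pose distribution jointly with the volume and proves consistency. Our loss has no pose parameters.

**Moments.** The method of moments goes back to Kam [3], and its relation to sample complexity is developed in [4, 5]. The closest recovery theorem is [6]. It obtains a generic volume from three moments by frequency marching, for uniform poses and $R_\ell\ge3$. Our first model is theirs with two more channels of degree 2. We borrow the marching strategy and the use of leading coefficients from that work. Their identities come from Haar averages, whereas ours hold at each pose. For nonuniform poses, [7] studies generic distributions, with finite ambiguity when the distribution is unknown. The uniqueness theorem of [8] needs an additional uniform dataset. Reading poses from the spatial moments of a projection goes back to Goncharov [10].

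**Discriminators.** The use of different functions on real and simulated images is familiar from f-GANs [11]. Noise-corrected polynomials are used to fit algebraic hypersurfaces [12], and the duality between moments and sums of squares is standard [13].

## SUPPLEMENTARY MATERIALS

### Theoretical Recovery Guarantee

**Theorem 1.** *Assume that*

1. *the volume $x^*$ is tiered or $(d,n)$-regular, with parameters $(n,s,\tau)$;*
2. *the microscope satisfies (M);*
3. *the pose distribution $p$ has at least $n+1$ axes.*

*Then the following hold.*

*(a) We have $\mathcal L\ge0$, and $\mathcal L(x)=0$ if and only if $x\in[x^*]$. Moreover, if a volume $x$, under any pose distribution, has the same clean-image moments up to order $\tau$ as $(x^*,p)$, then $x\in[x^*]$.*

*(b) Fix a closed ball $\mathcal B$ of volumes centered at $0$, a compact subset $\mathcal K\subset\mathcal B$ of the class in assumption 1, and $\eta_0>0$. There is a constant $C$, independent of $\sigma$ and $N$, such that for all $x^*\in\mathcal K$ and all $p$ with $\eta(p)\ge\eta_0$,*
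$$\operatorname{dist}(x,x^*)\le C\sigma^\tau\mathcal L(x)\qquad(x\in\mathcal B). \tag{7}$$
*Any minimizer $\hat x$ of $\widehat{\mathcal L}$ on $\mathcal B$ then satisfies*
$$\mathbb E\operatorname{dist}(\hat x,x^*)^2\le C\sigma^{2\tau}/N .$$

*Conversely, if $p$ has at most $L$ axes, then $[x^*]$ is not determined even by noiseless images with known poses.*

Assumption 1 is generic in the models of the table, by Proposition 7. Assumption 3 is equivalent to $\eta(p)>0$, by (F4) below.

Call $(q,\psi)\in\mathcal Q_s\times\mathcal Q_s$ a *test pair at $x$* if $q$ vanishes on $\mathcal M_x$ and $\deg(q\psi)\le\tau$. For a real skew matrix $\Omega$, write $\Omega\cdot x=\frac{d}{dt}(x\circ e^{t\Omega})|_{t=0}$. The proof uses two properties, which Propositions 3 and 6 establish under assumptions 1 and 3.

- **Global rigidity.** If $\int(q\psi)(P_zx^*)\,dp=0$ for every test pair at $x$, then $x\in[x^*]$.
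- **Infinitesimal rigidity.** Suppose that a volume $v$ satisfies
$$\int\psi(P_zx^*)\,Dq_{x^*}(P_zx^*)[P_zv]\,dp=0 \tag{8}$$
whenever $q_x$ depends smoothly on $x$ near $x^*$ and each $(q_x,\psi)$ is a test pair at $x$. Then $v=\Omega\cdot x^*$ for some real skew $\Omega$. Here $D$ is the derivative in the image variable.

*Proof of Theorem 1.* We proceed in four steps.

*(The true volume has zero loss.)* Taking $F=G=0$ gives $\mathcal L\ge0$. For $q\in\mathcal Q_s$, the function $\phi(z)=q(P_zx^*)$ is a combination of Wigner functions of degree at most $sL$. These span a translation-invariant space of dimension $\sum_{\ell\le sL}(2\ell+1)^2\le\kappa$. Its reproducing kernel is constant on the diagonal and equal to that dimension. Hence $\sup\phi^2\le\kappa\int\phi^2dz$. Every admissible pair $(F,G)$ therefore satisfies
$$\int F(P_zx^*)\,dp\le\int G(P_zx^*)\,dp\le\kappa\int G(P_zx^*)\,dz .$$
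Since $\mathcal L$ is invariant under $O(3)$, it vanishes on $[x^*]$.

*(No other volume does.)* Let $\mathcal L^\circ$ be (5) with the norm $\|F\|_1$ and the extra constraint $\deg F\le\tau$. Scaling $(F,G)$ gives $\mathcal L\ge\sigma^{-\tau}\mathcal L^\circ$. For a test pair at $x$, take
$$F=q\psi,\qquad G=\tfrac14(tq+\psi/t)^2,\qquad G-F=\tfrac14(tq-\psi/t)^2 .$$
As $t\to\infty$, $G$ tends to zero uniformly on $\mathcal M_x$. Normalizing $F$, and also using $-\psi$, we obtain
$$\Big|\int(q\psi)(P_zx^*)\,dp\Big|\le\|q\psi\|_1\,\mathcal L^\circ(x). \tag{9}$$
By global rigidity, $\mathcal L^\circ(x)=0$ implies $x\in[x^*]$. Equality of moments up to order $\tau$ also makes the left side of (9) vanish. This proves (a).

*(Linear growth.)* We claim that $\operatorname{dist}(x,x^*)\le C\mathcal L^\circ(x)$, uniformly as in (b). Otherwise there are admissible triples $(x_j,x_j^*,p_j)$ with
$$\delta_j=\operatorname{dist}(x_j,x^*_j)>0,\qquad \mathcal L^\circ(x_j)=o(\delta_j),$$
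where the loss is formed with $(x_j^*,p_j)$. Align $x_j$ so that $\delta_j=\|x_j-x_j^*\|$. Along a subsequence,
$$x_j\to x,\qquad x_j^*\to x^*\in\mathcal K,\qquad p_j\to p\ \text{weakly},\qquad (x_j-x^*_j)/\delta_j\to v .$$
We have $\eta(p)\ge\eta_0$. As a supremum of continuous functions, $\mathcal L^\circ$ is lower semicontinuous in $(x,x^*,p)$. Thus $\mathcal L^\circ(x)=0$, so $\delta_j\to0$ and $x=x^*$. Optimality of the alignment makes the unit vector $v$ orthogonal to every $\Omega\cdot x^*$.

Take a family as in (8). Since $q_{x_j}(P_zx_j)=0$, Taylor's formula gives
$$\delta_j^{-1}q_{x_j}(P_zx_j^*)\to-Dq_{x^*}(P_zx^*)[P_zv]$$
uniformly in $z$. Dividing (9) by $\delta_j$ yields (8). Infinitesimal rigidity then gives $v=\Omega\cdot x^*$, a contradiction. This proves (7).

*(Sampling error.)* Let
$$\epsilon=\max_{k\le2s}\ \sigma^{-k}\Big\|\frac1N\sum_iY_k(y_i)-\int(P_zx^*)^{\otimes k}dp\Big\|.$$
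By (3) and independence, $\mathbb E\epsilon^2\le C/N$. Also $|\widehat{\mathcal L}-\mathcal L|\le\epsilon$ everywhere. A minimizer $\hat x$ exists by lower semicontinuity, and
$$\mathcal L(\hat x)\le\widehat{\mathcal L}(x^*)+\epsilon\le2\epsilon .$$
With (7), this proves (b).

For the converse, choose a nonzero product of $L$ linear forms that vanishes on all observed great circles. Adding a multiple of it to a channel of degree $L$ changes no image. A large multiple changes the norm of the volume, and hence its orbit. ∎

**Theorem 2.** *Consider tiered volumes.*

*(a) Under the assumptions of Theorem 1, Algorithm 1 returns an element of $[x^*]$ from exact moments. It uses one $3\times3$ matrix square root and a number of arithmetic operations polynomial in $R$ and $L$. In the setting of Theorem 1(b), if $0<\delta<1$ and $N\ge C\sigma^6/\delta$, its error from data is at most $C\sigma^3/\sqrt{N\delta}$ with probability at least $1-\delta$.*

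*(b) Let the poses be uniform, $Z$ the identity, and $\nu$ standard Gaussian. On any fixed neighborhood of a tiered volume, every estimator has worst-case mean-squared error at least $c\sigma^6/N$ for $N\ge\sigma^6$. The constant $c>0$ is independent of $\sigma$ and $N$.*

*Proof.* (a) The form $\langle\cdot,\cdot\rangle_p$ is positive definite on $\mathcal P_L$. Write $b=M\omega$, with $M$ invertible. By (T1), Step 1 is equivalent to $b^TBb=1$ on the sphere. Its unique solution is $B=(MM^T)^{-1}$. Thus $B^{1/2}M$ is orthogonal, and we may use $B^{1/2}b$ as coordinates. In these coordinates, the true channels are the unique solutions in Steps 2 and 3. All systems have polynomial size.

At exact moments, each matrix being inverted has full row or column rank, and $B$ is positive definite. The output is therefore smooth near these moments. The exact moments allowed in Theorem 1(b) form a compact set. So the error is at most $C\sigma^3\epsilon$ whenever $\sigma^3\epsilon$ is below a fixed constant. Markov's inequality for $\epsilon^2$ finishes the proof.

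(b) We use the standard moment comparison, as in [4]. Fix a nonzero skew operator $X$ on the spherical harmonics of degree 2. Obtain $x_t$ from a tiered $x^*$ by applying $e^{tX}$ to the degree-2 component of every channel. By (T1), the derivative at $t=0$ is nonzero. It is not of the form $\Omega\cdot x^*$, because it vanishes on the linear channels. Hence $\operatorname{dist}(x_t,x^*)\ge c|t|$ for small $t$.

By Schur orthogonality, the first two moments under uniform poses depend only on the constant components and on the Gram matrices within each harmonic degree. They do not depend on $t$. Subtract the common mean, and let $\Delta_k$ be the difference between the $k$th clean moments at $t$ and at $0$. Then $\Delta_k=0$ for $k\le2$, and $\|\Delta_k\|\le C^k|t|$.

Let $\pi_t$ be the density of a centered noisy image, and let $\varphi$ be that of the noise. Jensen's inequality gives $\pi_0\ge c\varphi$, uniformly in $\sigma\ge1$. Consequently
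$$\chi^2(\pi_t\|\pi_0)\le C\int\frac{(\pi_t-\pi_0)^2}{\varphi}=C\sum_{k\ge3}\frac{\|\Delta_k\|^2}{k!\,\sigma^{2k}}\le\frac{C't^2}{\sigma^6}.$$
Take $t$ to be a small multiple of $\sigma^3/\sqrt N$. The two laws of $N$ images are then within total variation $1/2$. Le Cam's two-point bound gives the claim. ∎

### Notations and Preliminaries

The vectors with $z\cdot z=0$ form a conic in $\mathbb{CP}^2$, parametrized by $z(t)=(1-t^2,\,i(1+t^2),\,2t)$. Restriction to the conic identifies complex forms of degree $k$, modulo multiples of $\omega\cdot\omega$, with polynomials in $t$ of degree at most $2k$.

Dually, $W_k$ has dimension $2k+1$, and $z(t)^{\otimes k}=(1,t,\dots,t^{2k})$ in a suitable basis. These tensors trace a rational normal curve $\mathcal C_k$. We use four facts.

- **(F1)** Any $2k+1$ distinct points of $\mathcal C_k$ are linearly independent. Hence an operator that has $2k+2$ of them as eigenvectors is scalar.
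- **(F2)** Two rational normal curves in $\mathbb{CP}^{2k}$ with $2k+3$ common points coincide [14, Theorem 1.18].
- **(F3)** Each automorphism of the conic is induced by a unique element of $SO(3,\mathbb C)$. Each vector field $b(t)\partial_t$ with $\deg b\le2$ is induced by a complex skew matrix.
- **(F4)** An element of $\mathcal P_n$ that vanishes on $n+1$ great circles is zero. This fails for any $n$ great circles.

To see (F4), note that $n+1$ axes give $2n+2$ distinct points $[z],[\bar z]$ of the conic. Represent a nonzero element by a polynomial of least degree $j\le n$, with top homogeneous part $h$. Its $j$th Fourier coefficient on the circle of $z$ is $2^{-j/2}h(z)$. So $h$ vanishes at more than $2j$ points of the conic, and is divisible by $\omega\cdot\omega$. This contradicts the minimality of $j$. For $n$ circles, take a product of linear forms.

### Rigidity of Tiered Volumes

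**Proposition 3.** *If $x^*$ is tiered and $p$ has at least $L+1$ axes, both rigidity properties hold.*

*Proof.* Let $H$ be a polynomial of degree at most three in the channel values $u_1,\dots,u_R$. If $H(x)=0$ on $S^2$, then $q(u)=\int H(u(\theta))\,d\theta$ and $\psi=1$ form a test pair at $x$.

*(Global rigidity.)* The hypothesis gives $\langle H(x^*),1\rangle_p=0$ for every such $H$. If $H(x^*)=e^2$ with $e\in\mathcal P_L$, then (F4) gives $e=0$. We use this three times.

First, let $\lambda$ range over affine functions of the channels of degree at most 2. If $\lambda(x)=0$, the choice $H=\lambda^2$ gives $\lambda(x^*)=0$. Thus $S:\lambda(x)\mapsto\lambda(x^*)$ is a well-defined linear map. By (T1), it maps a subspace of $\mathcal P_2$ onto $\mathcal P_2$, so it is an automorphism of $\mathcal P_2$. It fixes $1$. It also preserves $\mathcal V_1$, because it maps three linear channels of $x$ to a basis of $\mathcal V_1$. Hence $Sa=a\circ O$ on $\mathcal V_1$, for some matrix $O$.

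Second, for $a\in\mathcal P_2$ choose $\lambda_a$ with $\lambda_a(x)=a$. Given $a,b\in\mathcal V_1$, put $e=Sa\,Sb-S(ab)$ and choose $\lambda$ with $\lambda(x^*)=e$. The cubic
$$H=(\lambda_a\lambda_b-\lambda_{ab})\lambda$$
shows that $e=0$. Therefore $\|O\omega\|^2=S1=1$ on the sphere. So $O$ is orthogonal, and $Sa=a\circ O$ on $\mathcal P_2$. After replacing $x$ by $x\circ O$, the volumes agree in all channels of degree at most 2.

Third, suppose they agree in all channels of degree less than $\ell$, where $\ell\ge3$. Take a channel $r$ of degree $\ell$ and put $e=x_r^*-x_r$. By (T2), there are a quadratic $Q$ and a cubic $K$ in the lower channels with $Q(x)=e$ and $K(x)=x_re$. Then
$$H=u_rQ-K \tag{10}$$
satisfies $H(x)=0$ and $H(x^*)=e^2$. Thus $e=0$, and induction gives $x=x^*$.

*(Infinitesimal rigidity.)* Now $\langle DH_{x^*}(x^*)[v],1\rangle_p=0$ for every smooth family $H_x$ of such cubics.

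Near $x^*$, choose $\lambda^x_a$ smooth in $x$ and linear in $a\in\mathcal P_2$, with $\lambda_a^x(x)=a$. Require that $\lambda_1^x=1$, and that $\lambda_a^x$ be a linear combination of degree-1 channels when $a\in\mathcal V_1$. Put $\dot Sa=D\lambda_a^{x^*}[v]$. Then $\dot S1=0$, and $\dot Sa=a\circ\Omega$ on $\mathcal V_1$ for some matrix $\Omega$.

For $a,b\in\mathcal V_1$, $e\in\mathcal P_2$ and $\ell_r\le2$, consider the families
$$(\lambda^x_a\lambda^x_b-\lambda^x_{ab})\lambda^x_e,\qquad (u_r-\lambda^x_{x_r})\lambda_e^x .$$
They show that $a\dot Sb+b\dot Sa-\dot S(ab)$ and $v_r-\dot Sx_r^*$ are orthogonal to $\mathcal P_2$. Both lie in $\mathcal P_2$, so both vanish. Applying the first identity to $\sum_i\omega_i^2=1$ gives $\omega\cdot\Omega\omega=0$. Thus $\Omega$ is skew, and $v=\Omega\cdot x^*$ in the channels of degree at most 2.

Condition (8) is linear in $v$ and holds for $\Omega\cdot x^*$. After subtracting $\Omega\cdot x^*$, we may assume that $v$ vanishes in those channels.

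Suppose $v$ vanishes in all channels of degree less than $\ell$, and let $\ell_r=\ell\ge3$. Use (10) with $Q_x(x)=v_r$ and $K_x(x)=x_rv_r$. These polynomials can be chosen smoothly in $x$, because (T2) asserts surjectivity onto fixed spaces. Then $DH_{x^*}(x^*)[v]=v_r^2$, so $v_r=0$. Induction gives $v=0$. ∎

### Rigidity of Regular Volumes

We first find equations of degree at most $2d$ for $\mathcal M_x$. Suppose $x$ satisfies (R1). For $k=n-1,n$, put
$$w_k(u)=A_k(x)^+\mu_k(u)\in W_k,\qquad\text{so that}\qquad w_k(P_zx)=z^{\otimes k}.$$

By (6), the entries of $x^{(0)}(z)$ have bidegree $(a,a)$ with $a\le n$. Those of $x^{(m)}(z)\otimes\overline{x^{(m-1)}(z)}$ have bidegree $(a+1,a)$ with $a+1\le n$. Multiplying by powers of $z\cdot\bar z=1$ raises these bidegrees to $(n,n)$ and $(n,n-1)$. We obtain bilinear maps $B_m$, polynomial in $x$, for which every $u\in\mathcal M_x$ satisfies
$$\operatorname{rank}\,[\,w_n\mid w_{n-1}\,]\le1,\qquad \|w_n\|^2=\|w_{n-1}\|^2=1, \tag{11}$$
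$$u^{(0)}=B_0(w_n,\bar w_n),\qquad u^{(m)}\otimes\overline{u^{(m-1)}}=B_m(w_n,\bar w_{n-1})\quad(1\le m\le L). \tag{12}$$
In (11), each tensor is flattened into a matrix with three rows, and the rank condition means that all $2\times2$ minors vanish. Taking real and imaginary parts, we write the system as $E_x(u)=0$. Its entries lie in $\mathcal Q_{2d}$ and depend smoothly on $x$.

**Lemma 4.** *Let $x$ satisfy (R1). Suppose that $E_x(u)=0$ and that $u^{(m)}\neq0$ for $0\le m<L$. Then $u=P_zx$ for some $z\in\mathcal N$. For any such $z$, every solution of $DE_x(u)[\dot u]=0$ has the form $\dot u=\partial_{\dot z}P_zx$, with $\dot z$ tangent to $\mathcal N$ at $z$.*

*Proof.* By (11) and symmetry of the tensors,
$$w_n=\alpha z^{\otimes n},\qquad w_{n-1}=\beta z^{\otimes(n-1)},\qquad |\alpha|=|\beta|=\|z\|=1 .$$
Since $n\ge2$ and $w_n$ is traceless, $z\in\mathcal N$. Changing the phase of $z$, we arrange that $\alpha=\beta$. This common phase cancels in (12). Hence $u^{(0)}=x^{(0)}(z)$ and
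$$u^{(m)}\otimes\overline{u^{(m-1)}}=x^{(m)}(z)\otimes\overline{x^{(m-1)}(z)} .$$
As $u^{(m-1)}\ne0$, induction gives $u^{(m)}=x^{(m)}(z)$ for all $m$.

For the second claim, let $\dot w_k=Dw_k(u)[\dot u]$. Let $\Pi$ be the Hermitian projection onto $z^\perp$, acting on the first tensor slot. The linearized minors give
$$\Pi\dot w_k=\zeta\otimes z^{\otimes(k-1)},$$
with the same $\zeta\perp z$ for both values of $k$. A symmetric tensor killed by $\Pi$ is a multiple of $z^{\otimes k}$. Therefore
$$\dot w_k=\partial_\zeta z^{\otimes k}+\alpha_kz^{\otimes k}.$$
Tracelessness gives $z\cdot\zeta=0$. The norm equations make both $\alpha_k$ purely imaginary. Thus $\dot z=\zeta+(\alpha_n-\alpha_{n-1})z$ is tangent to $\mathcal N$, and for both $k$,
$$\dot w_k=\partial_{\dot z}z^{\otimes k}+\big(n\alpha_{n-1}-(n-1)\alpha_n\big)z^{\otimes k}.$$
The common imaginary coefficient cancels in the linearization of (12). So $e=\dot u-\partial_{\dot z}P_zx$ satisfies $e^{(0)}=0$ and
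$$e^{(m)}\otimes\overline{u^{(m-1)}}+u^{(m)}\otimes\overline{e^{(m-1)}}=0 .$$
Induction gives $e=0$. ∎

The next lemma forces pose changes at different images to come from one orthogonal map.

**Lemma 5.** *Let $n\ge2$, and let $\mathcal Z\subset\mathcal N$ have at least $n+1$ axes.*

*(a) Let $T_{n-1},T_n$ be real invertible operators on $W_{n-1},W_n$. Suppose that each $z\in\mathcal Z$ has a $z'\in\mathcal N$ with $T_kz^{\otimes k}=z'^{\otimes k}$ for both $k$. Then $z'=Oz$ for a single $O\in O(3)$.*

*(b) Let $\dot T$ be a real operator on $W_{n-1}$. Suppose that each $z\in\mathcal Z$ has a tangent vector $\dot z$ to $\mathcal N$ with $\dot Tz^{\otimes(n-1)}=\partial_{\dot z}z^{\otimes(n-1)}$. Then $\dot z=\Omega z$ for a single real skew $\Omega$.*

*Proof.* Put $k=n-1$. The operators are real, so the conjugate identities hold at $\bar z$. We therefore have identities at $2n+2=2k+4$ distinct points of the conic.

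(a) By (F2), $T_k$ preserves $\mathcal C_k$. By (F3) and (F1), $T_k=c\,\gamma^{\otimes k}$ with $\gamma\in SO(3,\mathbb C)$ and $c\ne0$. Since $T_k$ is real and $\gamma$ is unique, both $\gamma$ and $c$ are real. It follows that $z'=\alpha(z)\gamma z$, with $|\alpha(z)|=1$ and $\alpha(z)^{n-1}=c$.

The real operator $(\gamma^{-1})^{\otimes n}T_n$ has $2n+2$ eigenvectors on $\mathcal C_n$. By (F1), it is a real scalar $c'$, and so $\alpha(z)^n=c'$. Thus $\alpha(z)=c'/c$ is a constant sign. Take $O=(c'/c)\gamma$.

(b) Choose the parameter $t$ so that the $2k+4$ points are finite. Write
$$\xi(t)=(1,t,\dots,t^{2k}),\qquad \dot T\xi=(f_0,\dots,f_{2k}),\qquad\deg f_j\le2k .$$
At each of these points, $\dot T\xi$ lies in the span of $\xi$ and $\xi'$. So the polynomials $f_{j+2}-2tf_{j+1}+t^2f_j$ vanish there. Their degree is at most $2k+2$, so they vanish identically. With $b=f_1-tf_0$, this gives
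$$\dot T\xi=f_0\xi+b\xi',\qquad f_j=t^{j-1}(tf_0+jb).$$
The cases $j=2k$ and $j=2k-1$ give $\deg(tf_0+2kb)\le1$ and $\deg(tf_0+(2k-1)b)\le2$. Hence $\deg b\le2$.

By (F3) and (F1), $\dot T$ is a scalar $c$ plus the action of a complex skew matrix $\Omega$ on $W_k$. This action is faithful and traceless, so the decomposition is unique. Therefore $c$ and $\Omega$ are real. We obtain $\dot z=\Omega z+(c/k)z$. Tangency to $\|z\|=1$ forces $c=0$. ∎

**Proposition 6.** *If $x^*$ is $(d,n)$-regular and $p$ has at least $n+1$ axes, both rigidity properties hold.*

*Proof.* Let $\mathcal Z$ be the support of $p$.

*(Global rigidity.)* Taking $\psi=q$ shows that every $q\in\mathcal Q_{2d}$ vanishing on $\mathcal M_x$ also vanishes at $P_zx^*$ for all $z\in\mathcal Z$.

Apply this to $\mu_k$ composed with the linear functionals that annihilate the range of $A_k(x)$, for $k=n-1,n$. That range then contains $A_k(x^*)z^{\otimes k}$ and its conjugate for all $z\in\mathcal Z$. By (F1), it contains the range of $A_k(x^*)$. Since $A_k(x^*)$ is injective, so is $A_k(x)$, and the ranges are equal. In particular, $x$ satisfies (R1).

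Now $E_x(P_zx^*)=0$ on $\mathcal Z$. By (R2) for $x^*$ and Lemma 4, $P_zx^*=P_{z'}x$ for some $z'\in\mathcal N$. Applying $\mu_k$ gives
$$z'^{\otimes k}=A_k(x)^+A_k(x^*)\,z^{\otimes k},$$
and these operators are real and invertible. By Lemma 5(a), $z'=Oz$. Thus $x\circ O-x^*$ vanishes on at least $L+1$ great circles. It is zero by (F4).

*(Infinitesimal rigidity.)* Let $q_x$ be an entry of $E_x$, and take $\psi=-\frac{d}{dt}q_{x^*+tv}|_{t=0}$. Differentiating $q_x(P_zx)=0$ gives
$$\psi(P_zx^*)=Dq_{x^*}(P_zx^*)[P_zv].$$
The integrand in (8) is therefore a square, and it vanishes on $\mathcal Z$. By Lemma 4, $P_zv=\partial_{\dot z}P_zx^*$ for each $z\in\mathcal Z$.

Apply the derivative of $w_{n-1}$ to this identity. We obtain the hypothesis of Lemma 5(b), with
$$\dot T=A_{n-1}(x^*)^+\,\frac{d}{dt}A_{n-1}(x^*+tv)\Big|_{t=0}.$$
Hence $\dot z=\Omega z$. So $v-\Omega\cdot x^*$ vanishes on the observed circles, and (F4) finishes the proof. ∎

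### Genericity

**Proposition 7.** *The following classes contain an open set of full measure:*

1. *tiered volumes, if $R_\ell\ge3$ for $1\le\ell\le L$ and $R_2\ge5$;*
2. *$(1,L)$-regular volumes, if $R_L,R_{L-1}\ge2L+1$;*
3. *$(2,2L)$-regular volumes, if $R_L,R_{L-1}\ge4\sqrt L+2$.*

*Proof.* Each rank condition says that some minor is nonzero. A polynomial that is nonzero at a complex point is nonzero almost everywhere on the real points. So it suffices to give complex examples. We prescribe the restrictions of the channels to the conic as monomials $t^e$. Intervals below are intervals of integers.

*(Case 1.)* Use the exponents $0,a,2a$ for channels of degree $a$, and all of $0,\dots,4$ for degree 2. Then (T1) holds. By induction on the degree, (T2) follows if the allowed products of each relevant total degree $k$ give all exponents in $[0,2k]$. By symmetry, it suffices to obtain $[0,k]$. The cases $k\le1$ are immediate.

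For $2\le k\le\ell$, the pairs of degrees $(a,k-a)$ with $1\le a<k$ give the exponents $0$, $a$ and $k$. These cover $[0,k]$.

For triples, put $M=\ell-1\ge2$ and let $k\le2M+2$. Write $k=a+b+c$ with $0\le a,b,c\le M$, where zero stands for an absent factor. We obtain $0$, $k$, $a$ and $k-a$ whenever
$$\max(0,k-2M)\le a\le\min(M,k).$$
This covers $[0,k]$, except for $1$, $M+1$ and $2M+1$ when $k=2M+2$. Those exponents come from the degrees $(2,M,M)$, with exponent 1 in the first factor.

*(Case 2.)* For (R1), use all monomials in degrees $L$ and $L-1$.

*(Case 3.)* Let $h=\lceil\sqrt L\rceil$. In degrees $L$ and $L-1$, use the exponent sets
$$I=[0,h-1]\cup[2L-h+1,2L]\cup(h\mathbb Z\cap[0,2L]),\qquad I'=[0,h-1]\cup[2L-1-h,2L-2].$$
Both have at most $4\sqrt L+2$ elements. Since $I+[0,h-1]=[0,2L+h-1]$, we have $I+I=[0,4L]$ and $I+I'=[0,4L-2]$. This gives (R1).

It remains to check (R2) in Cases 2 and 3. For fixed $z$ and $m$, the equation $x^{(m)}(z)=0$ imposes at least three independent real linear conditions. They come from the channels of degree $L$ or $L-1$ that have the parity of $m$. The equation depends only on $[z]$, which ranges over a compact real surface. The exceptional volumes therefore form a closed semialgebraic set of positive codimension. ∎

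### Theoretical Recovery Guarantee in the Continuous Domain

Let $f$ be real, integrable and compactly supported in $\mathbb R^3$. Give it one channel of each degree:
$$x_\ell(\omega)=\int(\omega\cdot r)^\ell f(r)\,dr,\qquad \ell=0,1,2,\dots$$
Up to constants, these are the Taylor terms of the Fourier transform of $f$, so they determine $f$. The list $P_zx$ gives the Taylor terms of the Fourier transform $\hat u_z$ of the projection at pose $z$. Define $\mu_k$ and $A_k$ as before, with $d=3$.

**Theorem 8.** *Assume that*

1. *$A_k(x)$ is injective for every $k\ge k_0=800$;*
2. *the pose distribution $p$ has infinitely many axes.*

*Let $f'$ be any real, integrable, compactly supported volume, with any pose distribution $p'$. If the correlation functions*
$$\mathbb E\big[\hat u_z(\xi_1)\cdots\hat u_z(\xi_j)\big],\qquad \xi_1,\dots,\xi_j\in\mathbb R^2,\quad j\le12,$$
*agree for $(f,p)$ and $(f',p')$, then $f=f'\circ O$ almost everywhere for some $O\in O(3)$.*

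*Assumption 1 holds on a dense $G_\delta$ subset of $L^2$ of a ball, and on a dense $G_\delta$ subset of its nonnegative cone. Assumption 2 is necessary even with known poses.*

*Proof.* Let $x'$ be the channel list of $f'$. Differentiating the correlation functions at the origin gives the mean of every polynomial of degree at most 12 in the image coefficients. Apply this to squares. Every polynomial of degree at most 6 that vanishes on $\mathcal M_{x'}$ then vanishes at $P_zx$, for all $z$ in the support of $p$.

As in Proposition 6, for $k\ge k_0$ the map $A_k(x')$ is injective and has the same range as $A_k(x)$. Put $w_k=A_k(x')^+\mu_k$, a polynomial map of degree at most 3. By (6), there are bilinear maps $B_{\ell,m}$ such that, on $\mathcal M_{x'}$,
$$w_{j+k}=w_j\otimes w_k,\qquad \|w_k\|^2=1\qquad(j,k\ge k_0),$$
$$u_\ell^{(m)}=B_{\ell,m}\big(w_{k_0+(\ell+m)/2},\ \bar w_{k_0+(\ell-m)/2}\big)\qquad(|m|\le\ell,\ m\equiv\ell \bmod 2).$$
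These equations have degree at most 6, so they also hold at $u=P_zx$.

At such a point, $w_j\otimes w_k$ is symmetric. Every column of the flattening of $w_j$ is therefore parallel to every column of that of $w_k$. Hence $w_k=\alpha_kz'^{\otimes k}$ for one $z'\in\mathcal N$, with $|\alpha_k|=1$ and $\alpha_{j+k}=\alpha_j\alpha_k$. The ratio $\alpha_{k+1}/\alpha_k$ is a constant $\alpha$, and $\alpha_{2k}=\alpha_k^2$ gives $\alpha_k=\alpha^k$. Absorb $\alpha$ into $z'$. The last equations then give $P_zx=P_{z'}x'$.

Apply Lemma 5(a) with $n=k_0+1$ and $T_k=A_k(x')^+A_k(x)$. It gives $z'=Oz$ on the whole support of $p$. Each channel of $x-x'\circ O$ thus vanishes on infinitely many great circles. By (F4), $f=f'\circ O$.

*(Genericity.)* Fix $k\ge800$ and put $h=\lceil\sqrt{k+1}\rceil$. Then $27h\le k$ and $h(h-1)\le k+h$. For $0\le i,j<h$, prescribe monomials on the conic as follows.

| Degrees $(a,b,c)$ | Exponents |
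|---|---|
| $(h+i,\ k-5h+j,\ 4h-i-j)$ | $(i,\ hj,\ 0)$ |
| $(5h+i,\ k-13h+j,\ 8h-i-j)$ | $(2a-i,\ 2b-hj,\ 2c)$ |

In each row, $a+b+c=k$. The six ranges of degrees are disjoint, so the assignments are consistent. Each exponent lies between zero and twice its degree, because $h(h-1)\le2(k-13h)$. The products have exponents $i+hj$ and $2k-i-hj$, which cover $[0,2k]$.

Some maximal minor of $A_k$ is therefore a nonzero polynomial in finitely many integrals of $f$ against harmonic polynomials. These integrals are linearly independent continuous functionals on $L^2$ of a ball. So the minor is nonzero on a dense open set. The same holds within the nonnegative cone, whose image under these functionals is convex with nonempty interior. Baire's theorem, applied over all $k\ge800$, gives the claim.

*(Necessity.)* If there are finitely many axes, differentiate a nonzero smooth compactly supported function once along each of them. The result is nonzero, and all its observed projections vanish. Adding a large multiple of it to $f$ changes the $L^1$ norm, and hence the orbit, without changing any image. ∎
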